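# Each Step of Horizon Takes a Square Root of the Benefit of Multitask Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask Representation Learning (MRL) is expected to divide the sample cost of reinforcement learning among the tasks. For non-linear representations, Lu et al. (2025) state such a guarantee under a joint assumption: the Bellman backups of all tasks must share a representation, including the backups of wrong value functions. We determine how much of the benefit survives when Bellman closure is assumed only task by task.

Let $d$ be the eluder dimension, $L$ the log-size of the representation class and $H$ the horizon. A single task needs $\tilde\Theta(dL)$ episodes to reach a fixed accuracy. We prove that $M\le L$ tasks still need $\tilde\Omega(dL/M^{1/2^{H-1}})$ episodes each. This holds even when the tasks have the same rewards and the same optimal Q-function, and are linear MDPs in one common scalar feature. From horizon $\log_2\log_2 d+O(1)$ on, polynomially many tasks give no benefit beyond logarithmic factors.

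We also give an algorithm whose speed-up is $M^{1/(2^H-1)}$, which matches the lower bound to within one step of horizon. Under a second-moment assumption that the hard instances satisfy, it attains the exponent $1/2^{H-1}$ exactly.

## 1 Introduction

In reinforcement learning (RL) with rich observations, much of the data is spent on finding a good representation. If $M$ tasks use the same representation, one hopes that each pays only a $1/M$ share of this cost.

Lu et al. (2025) formalize this for an unknown representation $\phi:\mathcal S\times\mathcal A\to\mathbb R^k$ in a general class $\Phi$. For $M$ MDPs played concurrently for $T$ episodes, their Theorem 2 states the regret bound

$$\tilde O\big(MH\sqrt{Tdk}+H\sqrt{MTdL}+MHT\mathcal I\sqrt d\big),\tag{1}$$

where $\mathcal I$ is an inherent Bellman error. When $\mathcal I=0$ and $Mk\le L$, a fixed average regret is reached after about $dL/M$ episodes. The speed-up is $M$, whatever the horizon.

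Their paper contains two notions of inherent Bellman error. Its definition of a linear MDP asks that the value class be closed under the Bellman operator of each task. Its Assumption 2.1, taken from Hu et al. (2021) and used for (1), asks for more. Whenever $M$ functions share *any* representation in $\Phi$, their $M$ backups must again share a representation. This constrains how the tasks act on features that none of them uses, and it raises two questions:

- Does (1) hold when every task is closed on its own and the optimal values share a representation?
- If it does not, what speed-up remains?

### 1.1 Our Contribution

**Lower Bound.** The first answer is no, already for $H=2$. For $H=1,2,3,\dots$, no algorithm can guarantee a speed-up above $M,M^{1/2},M^{1/4},\dots$. The hard instances also show that the factor $\sqrt d$ in the last term of (1) is necessary even when every single task has zero inherent Bellman error.

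**Upper Bound.** We give an algorithm with speed-up $M^{1/(2^H-1)}$. It achieves the optimal $M^{1/2^{H-1}}$ when second moments of value differences lie in a small known class.

**Mechanism.** Both bounds come from one recursion. Bellman errors at one level can stay hidden for a fraction $\nu$ of the single-task learning time if the next level stays unresolved for a fraction $\nu^2$.

## 2 Related Work

Hu et al. (2021) introduced the joint closure assumption for linear representations, building on Zanette et al. (2020). Lu et al. (2022, 2025) carried it over to classes of bounded eluder dimension (Russo and Van Roy, 2013). We quote (1) only for comparison, and our proofs do not use it. Chen et al. (2026) point out that pooling Bellman targets across tasks creates bias. That is an obstacle for a particular method, whereas our lower bound covers all algorithms.

Chen et al. (2022) show that learning is exponentially hard when only the unknown true representation is closed. In our instances the whole class is closed for every task and has small eluder dimension. Each task is therefore learnable in $\tilde O(H^2dL)$ episodes by GOLF (Jin et al., 2021), and the question is how much other tasks can help.

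We borrow several ideas.

- A secret action whose wrong guesses rarely lead to an informative reward is due to Weisz et al. (2021); see also Wang et al. (2021).
- Foster et al. (2022) hide randomly planted transition structure by a second-moment argument.
- Li et al. (2022) use random functions to obtain a small eluder dimension.
- Our algorithm uses defensive forecasting (Vovk et al., 2005), in a form close to the betting market of Appel and Kosoy (2025).
- Its analysis subtracts a reference value to reduce variance, as in Sidford et al. (2018).
- Second-moment assumptions similar to ours appear in Agarwal et al. (2023).

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For a distribution $P$, $Pf$ is the mean of $f$. The letter $C$ denotes absolute constants, and $\tilde O$ hides polylogarithmic factors.

### 3.2 Multitask MDP

There are $M$ MDPs with horizon $H$, common finite spaces $\mathcal S$ and $\mathcal A$, and rewards in $[0,1]$. No bound depends on $|\mathcal S|$ or $|\mathcal A|$. In each of $T$ episodes the agent plays all tasks and may use all past observations. Given the actions, the tasks evolve independently. We let $\operatorname{Reg}(T)$ be the expected sum, over tasks and episodes, of the optimal value of the initial state minus the reward collected.

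Put $V^f(s)=\max_af(s,a)$. The Bellman operator of task $i$ is $\mathcal T_h^{(i)}f=r_h^{(i)}+P_h^{(i)}V^f$. All values after level $H$ are zero. The agent knows a finite class $\Phi$ with $\|\phi(s,a)\|\le1$ and $\log|\Phi|=O(L)$. Its value class is

$$\mathcal Q=\{\phi^\top\theta:\ \phi\in\Phi,\ \|\theta\|\le\sqrt k,\ 0\le\phi^\top\theta\le1\}.$$

### 3.3 Eluder Dimension

A sequence $x_1,\dots,x_n$ of state-action pairs is *$\epsilon$-independent* if for each $j$ some $g\in\mathcal Q-\mathcal Q$ satisfies $\sum_{l<j}g(x_l)^2\le\epsilon^2$ and $|g(x_j)|>\epsilon$. We call $g$ a *witness* for $x_j$. The eluder dimension $\dim_E(\mathcal Q,\epsilon)$ is the greatest length of a sequence that is $\epsilon'$-independent for some $\epsilon'\ge\epsilon$.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1.1 (Shared Representation).** *There is $\phi^\star\in\Phi$ such that every $Q_h^{(i)\star}$ is a member of $\mathcal Q$ with representation $\phi^\star$.*

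**Assumption 1.2 (Closure for Each Task).** *$\mathcal T_h^{(i)}\mathcal Q\subseteq\mathcal Q$ for all $i$ and $h$.*

**Assumption 1.3 (Bounded Eluder Dimension).** *$\dim_E(\mathcal Q,\epsilon)\le Cd\log(2d/\epsilon)$ for $0<\epsilon\le1$.*

The last assumption is optional. It places no condition on eluder dimension.

**Assumption 1.4 (Second Moments).** *For each $h$ and $f,f'\in\mathcal Q$, the agent knows a list $\mathcal W_h(f,f')$ of at most $e^{\tilde O(L+k)}$ nonnegative functions that contains $P_h^{(i)}(V^f-V^{f'})^2$ for every $i$.*

### 4.2 Algorithm Details

The algorithm forecasts every transition and keeps, for each task, the value functions that agree with the forecasts. The tasks interact only through the forecaster. The inputs are a target accuracy $\varepsilon$ and an exponent $m$. We take $m=2$ under Assumption 1.4 and $m=1$ otherwise.

**Nets.** Let $\alpha=1/T$. For each $\phi$, fix an $\alpha$-net of its admissible heads. Let $\mathcal G\subseteq\mathcal Q$ be the resulting set of functions. Let $\mathcal H$ be the set of arrays $(q_h^{(i)})_{i,h}$ in $\mathcal G$ built from a single $\phi$. Then $\log|\mathcal G|=\tilde O(L+k)$ and $\log|\mathcal H|=\tilde O(L+MHk)$.

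**Forecasts.** Round rewards to $\{0,1\}$ at random, preserving their means. Order the *trials* $(t,h,i)$ lexicographically. A trial has an input $x=(s,a)$ and an outcome $o=(r,s')$ with true law $P$. From $x$ and the earlier trials, the algorithm computes a forecast distribution $\bar P$ of $o$.

For $q\in\mathcal G^H$ let $\delta(q)=q_h(x)-r-V^{q_{h+1}}(s')$. Let $\beta_t^{(i)}(q)$ be the sum of $(\bar P\delta(q))^2$ over the trials of task $i$ before episode $t$. Define

$$\mathcal C_t^{(i)}=\{q\in\mathcal G^H:\beta_t^{(i)}(q)\le b\},\qquad \Delta_{t,h}^{(i)}(s)=\max_{q,q'\in\mathcal C_t^{(i)}}|V^{q_h}(s)-V^{q'_h}(s)|.$$

A maximum over the empty set is zero. The radius $b$ is set below.

**Bettors.** A bet is a function $\lambda(p,o)$ that is continuous in the candidate forecast $p$. Each bettor starts with capital 1. A trial multiplies this capital by

$$\frac{\Psi(\lambda(\bar P,o))}{\bar P\,\Psi(\lambda(\bar P,\cdot))},\qquad\text{where }\ \Psi(y)=\frac1{1-\min\{y,1/2\}}.\tag{2}$$

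There are three families of bettors. A bettor indexed by $(i,h)$ bets zero on other tasks and levels.

1. For each array in $\mathcal H$, the bet is $\lambda=-\frac1{16}\,\big(p\,\delta(q^{(i)})\big)\,\delta(q^{(i)})$.
2. For each $(i,h)$ and $f,f',g,g'\in\mathcal G$, and each $\omega\in\mathcal W_h(f,f')$ if $m=2$, put
$$D=V^f(s')-V^{f'}(s'),\qquad \zeta=g(x)-g'(x)-pD,\qquad z=(|\zeta|-2\alpha)_+.$$
The bet is $\lambda=\operatorname{sgn}(\zeta)\,zD/(4\varsigma)$. Here $\varsigma=p|D|+z+1/G$ if $m=1$, and $\varsigma=pD^2+\omega(x)+1/G$ if $m=2$.
3. For each $(i,h)$, the bet is $\lambda=-\frac14\Delta_{t,h+1}^{(i)}(s')^m$.

Each family has total weight $1/3$, split evenly among its members. Let $\ell_j=\log(T/\mu^2)$, where $\mu$ is the weight of one bettor in family $j$. Set

$$G=8\ell_2,\qquad B=32\ell_1+8MH,\qquad b=4B/(\varepsilon M).$$

> **Algorithm 1.** For episodes $t=1,\dots,T$:
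> 1. In task $i$, at level $h$ and state $s$, play an action maximizing $\max_{q\in\mathcal C_t^{(i)}}q_h(s,a)$.
> 2. Go through the trials of the episode in order. For each, choose $\bar P$ so that no outcome would increase the weighted total capital. Then update the capitals by (2).

Lemma 1 shows that such forecasts exist. We study only sample complexity, and the algorithm is not computationally efficient.

### 4.3 Regret Bound

**Theorem 1.1.** *Suppose Assumptions 1.1 to 1.3 hold, $Mk\le L$ and $0<\varepsilon<1$. Algorithm 1 with $m=1$ has $\operatorname{Reg}(T)\le\varepsilon MT$ once*

$$T\ \ge\ \operatorname{poly}(H/\varepsilon)\cdot\tilde O\big(dL/M^{1/(2^H-1)}\big).$$

*If Assumption 1.4 also holds, the same is true for $m=2$ with the exponent $1/2^{H-1}$ in place of $1/(2^H-1)$.*

The proof is in Appendix A.

### 4.4 Lower Bound

**Theorem 1.2.** *Let $C\le L\le d$ be integers with $MHdL\le2^{L/2}$. Suppose that either*

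*(a) $M\le d$ and $T\le dL/M^{1/2^{H-1}}$, or*

*(b) $H\ge\lceil\log_2\log_2d\rceil+\lceil2\log M/\log d\rceil$ and $T\le dL$.*

*Then there are a class $\Phi$ with $k=1$ and $|\Phi|\le2^{8L}$, and a family of $M$-task instances satisfying Assumptions 1.1 to 1.4, such that every algorithm has*

$$\operatorname{Reg}(T)\ge MT/4$$

*on some instance. Every instance also has the following properties.*

- *All tasks have the same rewards, and $Q_h^{(i)\star}=\phi^\star$ for all $i$ and $h$.*
- *The linear span of $\phi^\star$ is closed under every $\mathcal T_h^{(i)}$.*
- *The joint inherent Bellman error, in the sense of Assumption 2.1 of Lu et al., is at most $1/(16\sqrt d)$.*

The proof is in Appendix B. Padding the features with zeros extends it to every $k$.

Let $T^\star$ be the least number of episodes at which average regret $\varepsilon$ can be guaranteed for all classes and instances satisfying the assumptions.

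**Corollary 1.3.** *Fix $H$ and $\varepsilon<1/4$. Let $L\ge C$, $Mk\le L\le d$ and $MHdL\le2^{L/2}$. Under Assumptions 1.1 to 1.4,*

$$T^\star=\tilde\Theta\big(dL/M^{1/2^{H-1}}\big).$$

*Under Assumptions 1.1 to 1.3 alone, $dL/M^{1/2^{H-1}}\le T^\star\le\tilde O\big(dL/M^{1/(2^H-1)}\big)$.*

**Remark.** Take $M=L=d$, $T=d^2$ and $H=\lceil\log_2\log_2d\rceil+2$. The first two terms of (1) are $\tilde O(MT/\sqrt d)$, while the regret is at least $MT/4$. So (1) fails by a factor $\tilde\Omega(\sqrt d)$ if $\mathcal I$ is read as the error of the individual tasks, which is zero here. If $\mathcal I$ is the joint error, the factor $\sqrt d$ multiplying it cannot be replaced by any smaller power of $d$.

### 4.5 Mechanism Behind the Square Root

This subsection gives intuition only. Eluder dimension $d$ allows a value function to be badly wrong about one action while its Bellman error on typical data is about $d^{-1/2}$. Under joint closure, these small errors have a common form in all tasks and can be pooled. Without it, each task can draw its own error pattern from $e^{L}$ possibilities.

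Suppose a level is visited $\nu dL$ times per task, and a visit continues to an uncertain state with probability $p$. An error of $d^{-1/2}$ then requires a bias of $d^{-1/2}/p$ in that state. A task collects about

$$\nu dL\cdot p\cdot\frac1{dp^2}=\frac{\nu L}p$$

nats about its own pattern. The pattern stays hidden if $p\approx\nu$, and the next level is then visited only $\nu^2dL$ times.

Only the final rewards can be pooled. They become informative when $M\nu^{2^{H-1}}\approx1$, which gives the exponent.

## 5 Conclusion

A shared representation of the optimal values does not by itself divide the cost of learning among the tasks. Without a shared representation for the backups of wrong value functions, the worst-case speed-up at fixed accuracy is $M^{\Theta(2^{-H})}$. We have not determined the exact exponent without Assumption 1.4; it lies between $1/(2^H-1)$ and $1/2^{H-1}$. Our results concern fixed accuracy rather than the limit $T\to\infty$, and the hard instances use large state and action spaces.

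## Appendix A. Regret Bound Analysis

### A.1 Main Proof Sketch

No bettor can become rich (Lemma 1). Hence the truth stays in most confidence sets, and the forecasts predict value differences with an error that scales with their size (Lemma 2). Optimism bounds that size by Bellman errors at later levels (Lemma 3). An eluder argument (Lemma 4) then gives a square-root recursion over levels.

Let $q^\circ\in\mathcal H$ be an array within $\alpha$ of the optimal Q-functions. For a fixed task write $E_h(q)=q_h-\mathcal T_hq_{h+1}$, so that $P\delta(q)=E_h(q)(x)$. Then $E_h(q)\in\mathcal Q-\mathcal Q$ and $|E_h(q^\circ)|\le2\alpha$.

### A.2 Detailed Proof

**Lemma 1.** *The forecasts in Algorithm 1 exist. With probability at least $1-1/T$, every bettor in each family $j$ satisfies, over every initial segment of the trials,*

$$\sum\big(P\min\{\lambda,\tfrac12\}-\bar P\lambda-2\bar P\lambda^2\big)\le\ell_j.\tag{3}$$

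*Proof.* Let $F(p,o)$ be the change in weighted total capital under forecast $p$ and outcome $o$. It is continuous in $p$, and $\sum_op(o)F(p,o)=0$ by (2). By Brouwer's theorem, the map $p\mapsto(p+F_+)/(1+\sum_oF_+)$ has a fixed point. At that point $F_+(p,o)=p(o)\sum_{o'}F_+(p,o')$. If this sum were positive, $F$ would be positive on the whole support of $p$, which is impossible. So $F(p,\cdot)\le0$.

It follows that a bettor of weight $\mu$ always has capital $W\le1/\mu$. Since $\Psi(y)\le1+y+2y^2$ for all $y$, the reciprocal of (2) has conditional mean

$$\big(1-P\min\{\lambda,\tfrac12\}\big)\,\bar P\Psi(\lambda)\le\exp\big(-P\min\{\lambda,\tfrac12\}+\bar P\lambda+2\bar P\lambda^2\big).$$

If $S$ is the sum in (3), then $e^S/W$ is a nonnegative supermartingale starting at 1. By Ville's inequality it ever exceeds $T/\mu$ with probability at most $\mu/T$. A union bound over the bettors finishes the proof. ∎

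**Lemma 2.** *On the event of Lemma 1, the following hold. The sums in (ii) and (iii) run over any initial segment of the trials of one task and level.*

*(i) $\sum_i\beta_{T+1}^{(i)}(q^{\circ(i)})\le B$.*

*(ii) For $f,f'\in\mathcal G$ and $D=V^f-V^{f'}$,*
$$\sum\frac{\big(|(P-\bar P)D|-4\alpha\big)_+^2}{2(P+\bar P)|D|^m+1/G}\le G.$$

*(iii) $\sum\bar P\Delta_{t,h+1}^m\le2\sum P\Delta_{t,h+1}^m+8\ell_3$.*

*Proof.* (i) Take the bettor for $q^\circ$ and put $e=\bar P\delta(q^\circ)$. Since $|\delta|\le2$, we have $|\lambda|\le1/4$. Its summand in (3) is at least $e^2/16-\alpha/4-e^2/32$. Summing over the $MHT$ trials gives (i).

(ii) Take the bettor whose $g,g'$ are within $\alpha$ of $\mathcal T_hf,\mathcal T_hf'$, and whose $\omega$ is the true second moment if $m=2$. Then $|\zeta-(P-\bar P)D|\le2\alpha$. Hence

$$|(P-\bar P)D|-4\alpha\le z\le|(P-\bar P)D|,\qquad (P-\bar P)\lambda\ge z^2/(4\varsigma).$$

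If $m=1$, then $|\lambda|\le1/4$ and $2\bar P\lambda^2\le z^2/(8\varsigma)$. If $m=2$, use $\min\{\lambda,1/2\}\ge\lambda-\lambda^2/2$ and $2(P+\bar P)\lambda^2\le z^2/(8\varsigma)$. In both cases the summand in (3) is at least $z^2/(8\varsigma)$, and $\varsigma\le2(P+\bar P)|D|^m+1/G$.

(iii) Since $0\le\Delta\le1$, the summand in the third family is at least $\bar P\Delta^m/8-P\Delta^m/4$. ∎

Fix a task and drop its index. Let $\pi_t$ be its policy in episode $t$, and let $I_t=\mathbb 1\{q^\circ\in\mathcal C_t\}$. The sets $\mathcal C_t$ shrink, so $I_t$ is nonincreasing. Define

$$w_{t,h}(x)=I_t\max_{q\in\mathcal C_t}|E_h(q)(x)|\in[0,1],\qquad U_{t,h}(s)=\mathbb E_{\pi_t}\Big[\sum_{l\ge h}w_{t,l}(x_l)\,\Big|\,s_h=s\Big].$$

**Lemma 3.** *If $I_t=1$, then $|V^{q_h}-V_h^{\pi_t}|\le U_{t,h}$ for all $q\in\mathcal C_t$. In particular, $\Delta_{t,h}\le2U_{t,h}$ and $V_1^\star-V_1^{\pi_t}\le U_{t,1}+\alpha$.*

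*Proof.* Let $x=(s,\pi_{t,h}(s))$, and let $\tilde q$ be the maximizer that selected this action. Then

$$(\mathcal T_hq_{h+1})(x)-w_{t,h}(x)\le q_h(x)\le V^{q_h}(s)\le\tilde q_h(x)\le(\mathcal T_h\tilde q_{h+1})(x)+w_{t,h}(x).$$

Backward induction on $h$, applied to both $q$ and $\tilde q$, gives the claim. ∎

**Lemma 4.** *Let $g_t\in\mathcal Q-\mathcal Q$ and $1\le c_t\le b+2G$ for $t\le n\le T$. Suppose $\sum_{j<t}g_t(x_j)^2/c_j\le160$ for every $t$. Then, for a number $\bar d=\tilde O(d)$ and every $c\ge1$,*

$$\sum_{t:\,c_t\le c}g_t(x_t)^2\le\bar dc,\qquad\sum_t|g_t(x_t)|\le\Big(\bar d\sum_tc_t\Big)^{1/2}.$$

*Proof.* We use the counting argument of Russo and Van Roy (2013). Fix $\epsilon\ge\alpha$ and consider the rounds with $c_t\le c$ and $|g_t(x_t)|>\epsilon$. Put each such round in the first bucket whose current points satisfy $\sum_j g_t(x_j)^2\le\epsilon^2$. At most $160c/\epsilon^2+1$ buckets are used, and each bucket is an $\epsilon$-independent sequence. Therefore

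$$\sum_{t:\,c_t\le c}g_t(x_t)^2\le T\alpha^2+\dim_E(\mathcal Q,\alpha)\int_\alpha^12\epsilon\Big(\frac{160c}{\epsilon^2}+1\Big)\,\mathrm d\epsilon=\tilde O(d)\cdot c.$$

For the second claim, group the rounds by the dyadic size of $c_t$. Apply the first claim and Cauchy–Schwarz within each group. Then apply Cauchy–Schwarz across the $O(\log(b+2G))$ groups. ∎

*Proof of Theorem 1.1.* Work first on the event of Lemma 1, and fix a level $h$. Write $x_t,P_t,\bar P_t$ for its trial in episode $t$, and set

$$c_t=b+G(P_t+\bar P_t)\Delta_{t,h+1}^m.$$

Suppose $I_t=1$, and let $q\in\mathcal C_t$ attain $w_{t,h}(x_t)$. Put $D=V^{q_{h+1}}-V^{q^\circ_{h+1}}$. For $j<t$ we have $|D|\le\Delta_{j,h+1}$ and

$$E_h(q)(x_j)=\bar P_j\delta(q)-\bar P_j\delta(q^\circ)-(P_j-\bar P_j)D+E_h(q^\circ)(x_j).$$

Both $q$ and $q^\circ$ lie in $\mathcal C_t$. Together with Lemma 2(ii), this gives

$$\sum_{j<t}E_h(q)(x_j)^2/c_j\le4\,(1+1+2+36T\alpha^2)\le160.$$

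So Lemma 4 applies to the episodes with $I_t=1$. Enlarge $\bar d$ so that $\bar d\ge\ell_3^2$, and define

$$\Sigma_h=\sum_tI_t(P_t+\bar P_t)\Delta_{t,h+1}^m,\qquad A=\begin{cases}\sqrt{\bar dbT}&m=1,\\ \bar db&m=2.\end{cases}$$

We claim that

$$\sum_tw_{t,h}(x_t)^m\le A+2\sqrt{\bar dG\Sigma_h}.\tag{4}$$

For $m=1$ this follows from the second part of Lemma 4. For $m=2$ and any $c>0$, at most $G\Sigma_h/c$ of these episodes have $c_t>b+c$. The others contribute at most $\bar d(b+c)$. Minimizing over $c$ gives (4).

Let $Y_h$ be the expected sum of $w_{t,l}^m$ along the trajectories, over all episodes $t$ and levels $l\ge h$. Lemma 2(iii) gives $\Sigma_h\le3\sum_tI_tP_t\Delta_{t,h+1}^m+8\ell_3$. By Lemma 3 and Jensen's inequality, the expectation of the right side is at most $12HY_{h+1}+8\ell_3$. The failure event of Lemma 1 adds at most 1 per level, and $\Sigma_H=0$. With $\Gamma=48H\bar dG+A$, taking expectations in (4) gives

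$$Y_H\le2A,\qquad Y_h\le Y_{h+1}+2A+\sqrt{\Gamma(Y_{h+1}+A)}.$$

Since $A\le\Gamma$, induction on $j$ shows that $Y_{H-j}+A\le(j+2)^2\,\Gamma\,(A/\Gamma)^{2^{-j}}$. Hence, with $\gamma=2^{1-H}$,

$$Y_1\le(H+1)^2\big[(48H\bar dG)^{1-\gamma}A^\gamma+A\big].\tag{5}$$

By Lemma 2(i), at most $B/b=\varepsilon M/4$ tasks ever have $I_t=0$. Lemma 3 then gives

$$\frac{\operatorname{Reg}(T)}{MT}\le\frac\varepsilon4+\frac2T+\begin{cases}\max_iY_1/T&m=1,\\ \max_i\sqrt{HY_1/T}&m=2.\end{cases}$$

It suffices to take $T\ge8/\varepsilon$ and to make the last term at most $\varepsilon/2$. Since $Mk\le L$, we have $G=\tilde O(L)$ and $b=\tilde O(HL/(\varepsilon M))$.

For $m=2$, (5) shows that $T\ge\operatorname{poly}(H/\varepsilon)\,\tilde O(dLM^{-\gamma})$ is enough. For $m=1$, the first term of (5) is $\operatorname{poly}(H/\varepsilon)\,\tilde O\big((dL)^{1-\gamma/2}(T/M)^{\gamma/2}\big)$. So $T\ge\operatorname{poly}(H/\varepsilon)\,\tilde O(dLM^{-\gamma/(2-\gamma)})$ is enough, and this also controls the second term. Finally, $\gamma/(2-\gamma)=1/(2^H-1)$. ∎

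## Appendix B. Lower Bound

### B.1 The Instances

Put $N=2^L$, $K=N^6$ and $\eta=1/(8\sqrt d)$.

**Schedule.** Let $\nu_1=M^{-1/2^{H-1}}$ in case (a) and $\nu_1=1$ in case (b), so that $T\le\nu_1dL$. Define

$$p_h=\tfrac12\max\{\nu_h,d^{-1/2}\},\qquad\nu_{h+1}=\nu_hp_h,\qquad\tau_h=\eta/p_h\le\tfrac14.$$

In both cases,

$$M\nu_H\le1.\tag{6}$$

In case (a), $\nu_1^{2^{h-1}}\ge M^{-1/2}\ge d^{-1/2}$ for $h<H$, so induction gives $\nu_h\le\nu_1^{2^{h-1}}$ for $h\le H$.

In case (b), $\nu_h=2^{1-2^{h-1}}$ until it first drops to $d^{-1/2}$ or below. This happens by level $h_0=\lceil\log_2\log_2d\rceil+1$. Afterwards $\nu_{h_0+j}\le d^{-(j+1)/2}$.

**States and actions.** There is a *goal* state, a *dead* state, and *live* states $(c,y)\in[K^3]\times\{\pm1\}^N$. The actions are $0,1,\dots,N$.

**Representations.** A *table* is a function from $\mathcal Z=[K^3]\times[N]$ to $\{\pm1\}$. Lemma 5 will fix tables $\sigma_v$ for $v\in[N]$, and tables $\xi_{u,v,\kappa}$ for distinct $u,v\in[N]$ and $\kappa\in[K]$.

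For a *password* $u\in[N]$ and a *pattern* $\chi:\mathcal Z\to[-2,2]$, define

$$\phi[u,\chi](s,a)=\begin{cases}0&a=0\text{ or }s\text{ is dead},\\1&a\ne0,\ s\text{ is the goal},\\(3+y_a)/4&s=(c,y),\ a=u,\\3/8+\eta\chi(c,a)/4&s=(c,y),\ a\notin\{0,u\}.\end{cases}$$

The class $\Phi$ consists of the functions

$$\phi_u=\phi[u,\sigma_u]\qquad\text{and}\qquad\phi_{u,v,\kappa}=\phi[u,\sigma_v+\xi_{u,v,\kappa}].$$

Their *own tables* are $\sigma_u$ and $\xi_{u,v,\kappa}$, respectively. We have $|\Phi|\le N^8$ and $\mathcal Q=\{\theta\phi:\phi\in\Phi,\ 0\le\theta\le1\}$.

**Dynamics.** An instance is given by a secret $u\in[N]$ and by keys $\kappa(i,h,v)\in[K]$ for $i\in[M]$, $h<H$ and $v\ne u$. Each episode starts at $(c,\mathbf 1)$ with $c$ uniform. Rewards are zero before level $H$. At level $H$ they are Bernoulli with mean $\phi_u(s,a)$. At a level $h<H$, task $i$ moves as follows.

- Action 0 leads to the dead state. Under every other action, the goal and dead states stay where they are.
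- At $(c,y)$, action $u$ leads to the goal with probability $(3+y_u)/4$, and to the dead state otherwise.
- At $(c,y)$, an action $a\notin\{0,u\}$ leads to the goal with probability $\frac38-\frac34p_h$, to a live state $(c',y')$ with probability $p_h$, and to the dead state otherwise.

In the last case, $c'$ is uniform and the coordinates of $y'$ are drawn independently, with

$$\mathbb Ey'_u=\tau_h\sigma_u(c,a),\qquad\mathbb Ey'_v=\tau_h\big(\sigma_v+\xi_{u,v,\kappa(i,h,v)}\big)(c,a)\quad(v\ne u).\tag{7}$$

### B.2 Main Proof Sketch

Random tables have two useful properties (Lemma 5). The class is closed because the greedy value of a representation depends only on its password (Lemma 6). The patterns keep the eluder dimension small (Lemma 7).

The terms $\xi$ in (7) are Bellman errors of wrong representations. With random keys they cannot be detected (Lemma 8). The agent must therefore find $u$ from the final rewards at live states, and it sees too few of them.

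### B.3 Detailed Proof

**Lemma 5.** *The tables can be chosen with the following properties.*

*(i) For all $u\ne v$, all $a$ and all $\kappa\ne\kappa'$, $|\mathbb E_c\,\xi_{u,v,\kappa}(c,a)\xi_{u,v,\kappa'}(c,a)|\le1/K$, where $c$ is uniform.*

*(ii) For each $S\subseteq\mathcal Z$ with $|S|\ge CL$, there is a set $\mathcal E$ of at most $CL$ tables such that each table outside $\mathcal E$ differs from every $\pm1$-valued function of three other tables on at least $|S|/4$ points of $S$.*

*Proof.* Draw all entries independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $2N^3K^2e^{-K/2}$.

For (ii), let $n=|S|$ and build $\mathcal E$ greedily. While some table outside $\mathcal E$ violates the conclusion, add it and its three predictors to $\mathcal E$. The predicted table in each step is distinct from its predictors and from all tables used earlier. By Hoeffding's inequality, any fixed description of $r$ steps is therefore valid with probability at most $e^{-nr/8}$.

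There are at most $N^{19n}(256N^{32})^r$ choices of $S$ and of such a description. Take $r=500L$ and $n\ge1000L$. The union bound, summed over $n$, tends to zero as $L$ grows. So the process always stops before $r$ steps. ∎

**Lemma 6.** *Every instance satisfies Assumptions 1.1, 1.2 and 1.4, and has the three properties listed in Theorem 1.2.*

*Proof.* Let $V_v$ equal 1 at the goal, 0 at the dead state and $(3+y_v)/4$ at $(c,y)$. Since $3/8+\eta/2<1/2$, a representation $\phi$ with password $v$ satisfies $V^{\theta\phi}=\theta_+V_v$ for every real $\theta$.

Let $h<H$. At a live state with $a\notin\{0,u\}$,

$$P_h^{(i)}V_v=\tfrac38-\tfrac34p_h+p_h\frac{3+\mathbb Ey'_v}4=\tfrac38+\frac{p_h\,\mathbb Ey'_v}4.$$

The other state-action pairs are immediate from the dynamics. By (7) and $p_h\tau_h=\eta$,

$$\mathcal T_h^{(i)}(\theta\phi)=\begin{cases}\theta_+\phi_u&v=u,\\\theta_+\phi_{u,v,\kappa(i,h,v)}&v\ne u.\end{cases}$$

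Together with $r_H=\phi_u$, this shows that $\mathcal Q$ and the span of $\phi_u$ are closed, and that $Q_h^{(i)\star}=\phi_u$.

Changing a key changes a backup by at most $\eta/2$. So the $M$ backups of functions sharing a representation are within $\eta/2=1/(16\sqrt d)$ of functions sharing a representation.

Finally, the conditional law of $(V_v(s'),V_{v'}(s'))$ is determined by $u$ and two keys. This gives Assumption 1.4 with lists of size at most $NK^2$. ∎

**Lemma 7.** *Assumption 1.3 holds.*

*Proof.* Consider an $\epsilon$-independent sequence, where necessarily $\epsilon\le1$. Our bound will be decreasing in $\epsilon$, so it also covers all larger scales.

The sequence contains no point at which all representations vanish. It also contains no two points at which all representations take the same values. Discard the goal point, if there is one, and keep the points with the more frequent value of $y_a$. This loses at most one point and a factor of two. What remains is an independent sequence of distinct pairs $(c,a)\in\mathcal Z$, on which $\bar y=(3+y_a)/4$ is constant.

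Let $n_0=Cd\log(2d/\epsilon)$ with $C$ large.

*Claim.* For $n\ge n_0$, no such sequence of length $2n$ exists in which either all actions are equal, or every action occurs at most $n/16$ times.

The first case of the claim shows that each action occurs fewer than $2n_0$ times in any independent sequence. The second case, with $n=32n_0$, then bounds the length by $64n_0$. So it remains to prove the claim.

Apply Lemma 5(ii) to the set $S$ of the first $n$ points. Whenever $\xi_{u,v,\kappa}\in\mathcal E$, add $\sigma_v$ to $\mathcal E$; this at most doubles its size. We sort the representations into three kinds.

- In the case of a single action $a$, those with password $a$ are *flat*. They are constant on the sequence.
- A representation that is not flat is *exceptional* if its own table lies in $\mathcal E$.
- All others are *ordinary*.

Let $g$ be a witness for one of the last $n$ points. Write $g=\theta\phi+\theta'\phi'$ with $\phi\ne\phi'$ and $|\theta|,|\theta'|\le1$. On all but at most $n/8$ points of $S$, the function $g$ equals a constant plus $\frac\eta4(\theta\chi+\theta'\chi')$, where the patterns of flat representations are omitted. This expression involves at most four tables.

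Suppose a table $\xi\notin\mathcal E$ has coefficient $\gamma$ in it, so that it reads $\gamma\xi+F$ with $F$ a function of the other tables. By Lemma 5(ii), $\gamma\xi F\ge0$ on at least $n/4$ points of $S$. Hence $|g|\ge|\gamma|$ on at least $n/8$ points, and $|\gamma|\le\epsilon\sqrt{8/n}$.

If $\phi$ is ordinary, its own table has coefficient $\eta\theta/4$, with one exception. When $\phi=\phi_v$ and $\phi'=\phi_{u,v,\kappa}$ is not flat, the coefficients of $\sigma_v$ and $\xi_{u,v,\kappa}$ are $\eta(\theta+\theta')/4$ and $\eta\theta'/4$, and both tables lie outside $\mathcal E$. In every case,

$$|\theta|\le\frac{23\epsilon}{\eta\sqrt n}\quad\text{if }\phi\text{ is ordinary},\tag{8}$$

and likewise for $\theta'$.

An ordinary representation with password $u$ is within $\eta/2$ of $3/8+(\bar y-3/8)\mathbb 1\{a=u\}$. With $e_a$ the standard basis of $\mathbb R^N$, define the features

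$$\psi(x)=\Big(\frac1\epsilon,\ \Big(\frac{\phi(x)}\epsilon\Big)_{\phi\text{ exceptional}},\ \frac{e_a}{\eta\sqrt n}\Big).$$

By (8), there is a vector $z$ with $\|z\|\le C\epsilon$ such that $|g-\langle z,\psi\rangle|\le23\epsilon/\sqrt n$ on the whole sequence.

Put $\Lambda_j=I+\sum_{n<l\le j}\psi(x_l)\psi(x_l)^\top$. The vector $z$ belonging to the witness for $x_j$ satisfies

$$z^\top\Lambda_{j-1}z\le C\epsilon^2,\qquad|\langle z,\psi(x_j)\rangle|\ge\epsilon/2.$$

Thus $\psi(x_j)^\top\Lambda_{j-1}^{-1}\psi(x_j)\ge1/C$, and so $\log\det\Lambda_{2n}\ge n/C$. On the other hand, Hadamard's inequality gives

$$\log\det\Lambda_{2n}\le(|\mathcal E|+1)\log(1+n/\epsilon^2)+\eta^{-2}\le CL\log(1+n/\epsilon^2)+64d.$$

Since $L\le d$, the two bounds contradict each other for $n\ge n_0$. ∎

Fix an algorithm. We compare four laws of its complete history.

- $\mathbb P_u$ is the true law with secret $u$ and independent uniform keys.
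- $\mathbb P_u^1$ treats action $u$ at live states like any other nonzero action. In particular, its mean reward there at level $H$ is $3/8+\eta\sigma_u(c,u)/4$.
- $\mathbb P_u^2$ also deletes all the terms $\xi$ from (7).
- $\mathbb P^3$ also sets the final mean reward to $3/8$ at all live states and nonzero actions. This law does not depend on $u$.

Under each law, given the earlier episodes, a task is live at level $h$ with probability at most $p_1\cdots p_{h-1}=\nu_h/\nu_1$.

**Lemma 8.** *$\operatorname{TV}(\mathbb P_u^1,\mathbb P_u^2)\le\sqrt{2/N}$.*

*Proof.* All expectations are under $\mathbb P_u^2$. Fix $i$, $h<H$ and $v\ne u$. If task $i$ moves from a live state to a live state at level $h$ of episode $t$, let $(c_t,a_t)$ be its label and action at level $h$, and put

$$X_t=\frac{\tau_hy'_v}{1+\tau_h\sigma_v(c_t,a_t)y'_v}.$$

Otherwise put $X_t=0$. Given such a move, $X_t$ has mean zero and second moment $\tau_h^2/(1-\tau_h^2)\le2\tau_h^2\le1$. Define

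$$Z_{\kappa,t}=\prod_{j\le t}\big(1+X_j\,\xi_{u,v,\kappa}(c_j,a_j)\big),\qquad Z_t=\frac1K\sum_\kappa Z_{\kappa,t}.$$

Here $Z_{\kappa,t}$ is the likelihood ratio contributed by coordinate $v$ under key $\kappa$. Both processes are martingales. Since $T\le\nu_1dL$ and $\nu_h\le2p_h$,

$$\mathbb EZ_{\kappa,t}^2\le\exp\big(2\tau_h^2\nu_{h+1}dL\big)=\exp\Big(\frac{\nu_hL}{32p_h}\Big)\le e^{L/16}\le N.$$

Given the earlier episodes, each label $c$ occurs at level $h$ with probability at most $K^{-3}$. Bound the contribution of the chosen action by the sum over all actions, and apply Lemma 5(i):

$$\mathbb E(Z_t-Z_{t-1})^2\le\mathbb E\sum_{a\in[N]}\mathbb E_c\Big(\frac1K\sum_\kappa Z_{\kappa,t-1}\,\xi_{u,v,\kappa}(c,a)\Big)^2\le\frac{2N}{K^2}\sum_\kappa\mathbb EZ_{\kappa,t-1}^2\le\frac{2N^2}K.$$

Hence $\mathbb E|Z_T-1|\le N\sqrt{2T/K}$.

The keys are independent, so $\mathrm d\mathbb P_u^1/\mathrm d\mathbb P_u^2$ is the product of the variables $Z_T$ over all $(i,h,v)$. For nonnegative numbers, $(1-\prod Z)_+\le\sum(1-Z)_+$. Using $MHT\le\sqrt N$ and $K=N^6$, we obtain

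$$\operatorname{TV}(\mathbb P_u^1,\mathbb P_u^2)\le MHN\cdot N\sqrt{2T/K}\le\sqrt{2/N}.\qquad∎$$

*Proof of Theorem 1.2.* Lemmas 6 and 7 give all the structural claims. Let $E_u$ be the event that action $u$ is ever played at a live state. The laws $\mathbb P_u$ and $\mathbb P_u^1$ agree until this happens, so $\mathbb P_u(E_u)=\mathbb P_u^1(E_u)$.

The algorithm plays $MHT$ actions in total. Therefore

$$\frac1N\sum_u\mathbb P^3(E_u)\le\frac{MHT}N\le N^{-1/2}.$$

The laws $\mathbb P_u^2$ and $\mathbb P^3$ differ only in final rewards at live states. By (6), the expected number of these is at most $MT\nu_H/\nu_1\le dL$. The chain rule and the $\chi^2$ bound for Bernoulli variables give

$$\operatorname{KL}(\mathbb P_u^2\,\|\,\mathbb P^3)\le dL\cdot\frac{(\eta/4)^2}{(3/8)(5/8)}=\frac L{240}.$$

Draw $u$ uniformly and apply data processing to the indicator of $E_u$. This gives Fano's inequality in the form

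$$\frac1N\sum_u\mathbb P_u^2(E_u)\le\frac{L/240+\ln2}{\frac12L\ln2}\le0.02+\frac2L.$$

By Lemma 8, $\frac1N\sum_u\mathbb P_u(E_u)\le1/2$ for $L\ge C$. So some fixed secret and keys make the probability of $E_u$ at most $1/2$.

In that instance every initial state has optimal value 1, and every first action other than $u$ has optimal Q-value below $1/2$. The regret is thus at least half the expected number of task-episodes whose first action is not $u$. Outside $E_u$ this number is $MT$, so $\operatorname{Reg}(T)\ge MT/4$. ∎
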